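# A Short Proof of Boundedness and Feasibility for the Three-Term Decomposition with Summable Inverse Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Oreifej, Li, and Shah split a turbulent video into background, moving objects, and turbulence by an alternating method with a growing penalty β_k. Their theorem states that the iterates are bounded and that every accumulation point is feasible. We give a short, elementary proof under their assumption Σ 1/β_k < ∞, for arbitrary data and initial values. It uses one property of soft-thresholding: a number is never moved by more than the threshold. Subdifferentials, convexity, and estimates of the augmented Lagrangian are not needed. Under the same assumption, the argument also shows that the whole sequence converges. If in addition the turbulence is initialized at zero, a limit whose object component is nonzero at a positively weighted entry cannot be optimal.

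**Index Terms**—Three-Term Decomposition, Alternating Direction Method, Soft-Thresholding, Increasing Penalty, Feasibility.

## 1 INTRODUCTION

A video recorded through turbulent air mixes a nearly static scene, a few moving objects, and dense fluctuations. To separate them, Oreifej, Li, and Shah [1] arrange the frames as the columns of a matrix $F\in\mathbb R^{M\times T}$ and consider

$$
\min_{A,O,E}\ \|A\|_*+\tau\sum_{i,j}\Pi_{ij}|O_{ij}|+\lambda\|E\|_F^2
\quad\text{s.t.}\quad F=A+O+E. \tag{1}
$$

Here $A$, $O$, and $E$ represent the background, the objects, and the turbulence, and $\|\cdot\|_*$ and $\|\cdot\|_F$ are the nuclear and Frobenius norms. The parameters $\tau,\lambda$ are positive, and the weights $\Pi_{ij}$ lie in $[0,1]$.

Their algorithm updates the three components in turn, with penalties $\beta_k$ whose reciprocals are summable. Theorem 1 of [1] guarantees bounded iterates and feasible accumulation points. Its proof takes three lemmas. The first bounds three multiplier sequences through subdifferentials, the second controls the growth of the augmented Lagrangian, and the third extracts bounds on the iterates from the value of the Lagrangian.

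This paper has two contributions. First, we prove the same theorem under the same assumptions directly from the update formulas, without lemmas or results from optimization theory. Second, we use the identities in this proof to show that the iterates converge, and that the limit need not solve (1). For the geometrically growing penalty used in [1], this gives a negative answer to the optimality question raised there.

Section 2 reviews earlier work. Section 3 recalls the algorithm and explains the idea, Section 4 states the results, and Section 5 concludes. The appendix contains the complete proofs, beginning with that of the main theorem.

## 2 RELATED WORK

The algorithm of [1] combines singular value thresholding [2] with the inexact augmented Lagrange multiplier method of Lin, Chen, and Ma [3], which treats two components. Theorem 3 of [3] shows that the two-component method may miss the optimum when the inverse penalties are summable. For two components, it is a known device to write the increment of an iterate as a difference of two bounded multipliers divided by the penalty, and then to sum. We take this idea from [3] and from Dutta et al. [4, proof of Theorem 1].

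The small displacement of a thresholding or denoising step has also been used before. Gu et al. [5] and Xu et al. [6] use it to bound multipliers in weighted nuclear norm minimization, after which they bound the iterates through the Lagrangian. Chan, Wang, and Elgendy [7] make it the definition of a bounded denoiser, and study the convergence of a two-block scheme whose data term has bounded gradients. These results concern other iterations. Here there are three blocks, and the last has an unbounded gradient.

For three blocks, Lin, Ma, and Zhang [8] prove convergence results with a fixed penalty for regularized least squares decomposition, under coercivity and rank assumptions. Makni, Meng, and Mazumder [9] obtain convergence with nondecreasing penalties and summable reciprocals, for a different sparse plus low-rank scheme that includes an acceptance rule.

The only earlier proof of the present theorem that we know is that of [1], and we keep part of its algebra. Our remainders $P_k,Q_k$ are its $a_k/\beta_k,b_k/\beta_k$. The recursion for $E_k$, the identity $Y_{k+1}=2\lambda E_{k+1}$, and the formula for the residual also appear there, and we derive them again below. The simplification comes from bringing the two ideas above to this iteration. The displacement bound replaces all of the subdifferential calculus, and a single identity for $O_{k+1}-O_k$ replaces the analysis of the Lagrangian in Lemmas 2 and 3 of [1].

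## 3 PROPOSED APPROACH

### 3.1 Three-Term Decomposition

Let $S_\alpha(x)=\operatorname{sign}(x)\max\{|x|-\alpha,0\}$. On a matrix, $S_\alpha$ acts entry by entry, with a separate threshold for each entry when $\alpha$ is a matrix.

**Algorithm 1** (Oreifej, Li, and Shah [1]). Start from any $A_0,O_0,E_0,Y_0\in\mathbb R^{M\times T}$. For $k=0,1,\dots$, take a singular value decomposition

$$UWV^\top=F-O_k-E_k+Y_k/\beta_k$$

and set

$$A_{k+1}=U\,S_{1/\beta_k}(W)\,V^\top, \tag{2}$$

$$O_{k+1}=S_{\tau\Pi/\beta_k}(F-A_{k+1}-E_k+Y_k/\beta_k), \tag{3}$$

$$E_{k+1}=(1+2\lambda/\beta_k)^{-1}(F-A_{k+1}-O_{k+1}+Y_k/\beta_k), \tag{4}$$

$$Y_{k+1}=Y_k+\beta_k(F-A_{k+1}-O_{k+1}-E_{k+1}). \tag{5}$$

The penalty rule of [1] is $\beta_{k+1}=\rho\beta_k$ with $\beta_0>0$ and $\rho>1$. We need only the following consequence, which is also assumed in the appendix of [1]:

$$\beta_k>0,\qquad B:=\sum_{k\ge0}1/\beta_k<\infty. \tag{6}$$

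Throughout, $\|X\|_\infty$ denotes the largest absolute value of an entry of $X$.

### 3.2 Thresholding Remainders

Call the input minus the output of a thresholding step its *remainder*. Each such step hands its remainder to the next step. The input of the object update is the old object matrix plus the remainder of the background update. The input of the turbulence update is the old turbulence matrix plus the remainder of the object update.

A remainder is no larger than its threshold, and the thresholds have a finite sum. Hence $O_k$ and $E_k$ can grow only by a finite amount over the whole run, whatever $A_k$ and $Y_k$ do.

## 4 RESULTS AND DISCUSSION

### 4.1 Boundedness and Feasibility

The following is the theorem of [1].

**Theorem 1:** *Assume (6). Then the sequences $\{A_k\}$, $\{O_k\}$, and $\{E_k\}$ of Algorithm 1 are bounded, and every accumulation point $(A^*,O^*,E^*)$ of $(A_k,O_k,E_k)$ satisfies $F=A^*+O^*+E^*$.*

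The proof, given in Section 6.1, also yields convergence.

**Corollary 1:** *Assume (6). Then $(A_k,O_k,E_k)$ converges to a feasible point. If $\beta_k=\beta_0\rho^k$ with $\rho>1$, its distance to that point is at most $C\rho^{-k}$, with $C$ independent of $k$.*

### 4.2 Discussion of Optimality

Feasibility cannot in general be strengthened to optimality.

**Proposition 1:** *Assume (6) and $E_0=0$, and let $(A^*,O^*,E^*)$ be the limit of Algorithm 1. If $\Pi_{ij}O^*_{ij}\ne0$ for some $(i,j)$, then this limit does not minimize (1).*

For example, take $M=T=1$ and $F=\Pi=1$, with the values $\tau=0.1$ and $\lambda=2$ used in [1]. A feasible point with $O=0$ costs at least $1-|E|+2E^2\ge7/8$, whereas $(0,1,0)$ costs $0.1$. Every minimizer therefore has $O\neq0$. By Proposition 1, the algorithm started with $E_0=0$ misses the optimum for every $\beta_0>0$ and every $\rho>1$.

The proposition concerns exact optimality. The margin in its proof contains the factor $e^{-2\lambda B}$, which can be very small, so it does not conflict with the good experimental results of [1].

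## 5 CONCLUSION AND FUTURE WORK

When the inverse penalties are summable, boundedness, feasibility, and convergence of the three-term iteration follow from summing the thresholding remainders. The same summability can prevent the iteration from reaching the optimum. A natural next step, which we do not take here, is to bound the remaining objective gap from above in terms of $\beta_0$ and $\rho$.

## 6 APPENDIX

### 6.1 Proof of Theorem 1

The remainders of steps (2) and (3) are

$$
\begin{aligned}
P_k&=(F-O_k-E_k+Y_k/\beta_k)-A_{k+1},\\
Q_k&=(F-A_{k+1}-E_k+Y_k/\beta_k)-O_{k+1}.
\end{aligned}
$$

We have $|x-S_\alpha(x)|\le|\alpha|$. Hence $P_k=U(W-S_{1/\beta_k}(W))V^\top$ has spectral norm at most $1/\beta_k$, which bounds each of its entries. The same inequality applies entrywise to (3). Thus

$$\|P_k\|_\infty\le1/\beta_k,\qquad |(Q_k)_{ij}|\le\tau\Pi_{ij}/\beta_k\le\tau/\beta_k. \tag{7}$$

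Subtracting the two definitions, and substituting the second into (4), gives

$$O_{k+1}=O_k+P_k-Q_k,\qquad E_{k+1}=\frac{E_k+Q_k}{1+2\lambda/\beta_k}. \tag{8}$$

The denominator is at least $1$. By the triangle inequality and (6), for every $k$,

$$\|O_k\|_\infty\le\|O_0\|_\infty+(1+\tau)B,\qquad \|E_k\|_\infty\le\|E_0\|_\infty+\tau B.$$

Multiplying (4) by $\beta_k+2\lambda$ and comparing with (5) gives $Y_{k+1}=2\lambda E_{k+1}$, so $\{Y_k\}$ is bounded. Since $1/\beta_k\to0$,

$$F-A_{k+1}-O_{k+1}-E_{k+1}=(Y_{k+1}-Y_k)/\beta_k\longrightarrow0. \tag{9}$$

Therefore $\{A_k\}$ is bounded too, and every accumulation point is feasible. ∎

*Remark.* The normalization $\Pi_{ij}\in[0,1]$ is not needed for Theorem 1. For any real matrix $\Pi$, the same proof works with the bound $\|Q_k\|_\infty\le\tau\|\Pi\|_\infty/\beta_k$.

### 6.2 Proof of Corollary 1

By (8),

$$O_{k+1}-O_k=P_k-Q_k,\qquad E_{k+1}-E_k=Q_k-2\lambda E_{k+1}/\beta_k.$$

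By (7) and the boundedness of $\{E_k\}$ and $\{Y_k\}$, these increments and the residual in (9) have norm at most $c/\beta_k$ for some constant $c$. The increments are thus absolutely summable, so $O_k\to O^*$ and $E_k\to E^*$ for some $O^*,E^*$. Then (9) gives $A_k\to A^*:=F-O^*-E^*$.

For $k\ge1$, each component is within $c/\beta_{k-1}+2c\sum_{l\ge k}1/\beta_l$ of its limit. When $\beta_k=\beta_0\rho^k$, this is a constant multiple of $\rho^{-k}$. ∎

### 6.3 Proof of Proposition 1

Fix $(i,j)$ with $\Pi_{ij}O^*_{ij}\ne0$, and put

$$m=\frac{\tau\Pi_{ij}}{2\lambda}>0,\qquad d_k=m-|(E_k)_{ij}|.$$

By (7) and (8),

$$(1+2\lambda/\beta_k)\,|(E_{k+1})_{ij}|\le|(E_k)_{ij}|+2\lambda m/\beta_k,$$

which is equivalent to $(1+2\lambda/\beta_k)\,d_{k+1}\ge d_k$. Since $d_0=m$ and $1+x\le e^x$, we obtain

$$d:=m-|E^*_{ij}|\ge m\,e^{-2\lambda B}>0.$$

Let $t=\min\{d,|O^*_{ij}|\}>0$. Subtract $t\operatorname{sign}(O^*_{ij})$ from $O^*_{ij}$ and add it to $E^*_{ij}$. The new point is feasible, and the change in the objective of (1) is at most

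$$-\tau\Pi_{ij}t+\lambda\left(2|E^*_{ij}|\,t+t^2\right)=\lambda t\,(t-2d)<0.$$

Hence the limit is not a minimizer. ∎
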